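# Differentially Private Battery Recharging Without Waste: A log log T Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household battery can hide single device activations from a smart meter, but recharging it tends to reveal what was hidden. If no energy is discarded and the adversary knows all other consumption, recent lower bounds force a capacity of order $\log^{3/2}T$ for $T$ readings. We determine what happens when part of the consumption is unknown to the adversary. We assume that this hidden load is bounded, non-constant and i.i.d., and that the battery controller knows its distribution and observes it as it occurs. For fixed $\epsilon>0$ and $0<\delta<1$, capacity $O(\log\log T)$ then suffices for $(\epsilon,\delta)$-differential privacy, without discarding or selling energy. If the hidden load lies on a lattice of span $q$ and some device's consumption is not a multiple of $q$, the optimal capacity lies between $\frac{q}{400}\log\log T$ and $4q\log\log T$ for all large $T$. If all consumptions are multiples of $q$, a fixed battery lasts forever. If the hidden load lies on no lattice, $o(\log\log T)$ suffices.

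## 1 Introduction

Smart meters report consumption so frequently that individual appliances can be recognized in their readings. A rechargeable battery is an attractive defense because it changes the consumption itself, so that neither the meter nor the provider has to be trusted.

Its weakness is that noise made of energy has to be paid back. Whatever the battery supplies must be bought later, and that purchase is metered too. Backes and Meiser [3] identified this recharging problem and proposed to protect the recharged amount by a second layer of noise. They observed that the second layer eventually leaks as well. They therefore assumed that it can be realized invisibly, by discarding energy or by drawing prescribed amounts from an unobservable source.

Their paper leaves three matters open. They would prefer to waste nothing. They note that their *noise cascade* could be made deeper. And they remark that a real adversary cannot follow every other device in the household. We show that these matters belong together: a deep cascade can use the adversary's ignorance in place of waste, and for discrete loads no other method does better by more than a constant factor.

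### 1.1 Our Contributions

We add a *hidden load* to the model of [3]. It stands for consumption that the adversary knows only statistically. The controller observes it but cannot influence it, and must serve it in full.

Let $c(T)$ be the least capacity that gives $(\epsilon,\delta)$-differential privacy for $T$ readings without waste. For a bounded i.i.d. hidden load and fixed $\epsilon>0$, $0<\delta<1$, we obtain the last three rows of the following table (Theorem 3).

| Hidden load | Device consumptions | $c(T)$ as $T\to\infty$ |
|---|---|---|
| constant | arbitrary | $\Theta(\log^{3/2}T)$ for $\epsilon\le1$, $\delta\le\frac14$, by [4, 13] |
| lattice of span $q$ | not all in $q\mathbb Z$ | $\Theta(q\log\log T)$, with absolute constants |
| lattice of span $q$ | all in $q\mathbb Z$ | $O(1)$ |
| non-lattice | arbitrary | $o(\log\log T)$ |

The second row is our main result. It already applies when the hidden load is a single on/off appliance. Such an appliance reduces the required capacity exponentially. Up to an absolute factor, what remains depends only on the span. The size of the protected device and the privacy parameters affect only how large $T$ must be.

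The upper bound uses a cascade of about $\log\log T$ layers. Each layer disposes of whole quanta of energy inside the hidden load and passes the remainder to a much slower layer.

The lower bound holds for every causal controller, even with a secret initial charge and unlimited throughput. We show that the adversary's beliefs about the battery level must span a space whose dimension grows each time the horizon is raised to a constant power. The capacity bounds that dimension.

In the setting of the second row we also settle the trade-off that [3] sought to optimize. Privacy on infinite streams with waste rate $w$ requires capacity $\Theta(q\log\log(1/w))$, and this suffices (Corollary 1).

### 1.2 Further Related Work

Ács, Castelluccia and Lecat [1] first used a battery to obtain differential privacy, without recharging. Laforet, Buchmann and Böhm [14] analyze particular charging strategies. An information-theoretic line of work treats batteries, renewable sources and random loads [12, 15, 17]. It measures average leakage per reading, which does not bound what is learned about one activation over the whole stream.

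A battery controller without waste is a continual counter whose error is bounded with certainty. We use the binary tree counter of Dwork et al. [11] and Chan, Shi and Song [9] as a component. Cohen et al. [10] proved lower bounds for online counters. The closest results to ours are those of Bairaktari, Dahl and Larsen [4] and Harrison and Leeman [13]. For fixed $\epsilon\le1$ and $0<\delta\le1/4$, the optimal expected maximum error is $\Theta(\log^{3/2}T)$ [13]. Clipping the noise of the Gaussian tree counter then gives the first row of the table.

From these two papers we take the plan of accumulating a potential along a tree. Like [13], we flip one entry of a uniformly random stream. Their potentials are computed from the error of the counter, which our adversary cannot see.

Using the adversary's uncertainty as noise is the idea of noiseless privacy [7] and coupled-worlds privacy [6]. Our way of concealing one quantum is an instance of the square-root law of covert communication [5, 16], combined with a Bernoulli decomposition in the spirit of [2].

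### 1.3 Outline of the Paper

Sections 2 and 3 fix the definitions and the model. Section 4 constructs the cascade. Section 5 gives the lower bound and the main theorem. Section 6 derives consequences, Section 7 discusses the assumptions, and Section 8 concludes. Proofs are in Appendix B.

## 2 Preliminaries

Logarithms are to base 2 unless marked otherwise. A stream lists the active devices in each slot. Two streams are *neighbors* if they differ in one device in one slot.

**Definition 1 (Differential Privacy on Streams).** *A mechanism is $(\epsilon,\delta)$-differentially private if its output distributions on neighbors $x,x'$ satisfy $\Pr_x[O]\le e^\epsilon\Pr_{x'}[O]+\delta$ for all events $O$.*

We write $d$ for statistical distance and call $1-d$ the *overlap*. Definition 1 implies an overlap of at least $e^{-\epsilon}(1-\delta)$. Changing every output distribution of an $(\epsilon,0)$-private mechanism by at most $\beta$ in statistical distance yields an $(\epsilon,(1+e^\epsilon)\beta)$-private one [3, Lemma 1].

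The *affinity* of distributions $\nu,\nu'$ is $\int\sqrt{d\nu\,d\nu'}=1-d_H^2$. The Hellinger distance $d_H$ is a metric, and $d_H^2\le d\le\sqrt{1-(1-d_H^2)^2}\le\sqrt2\,d_H$.

| Symbol | Meaning |
|---|---|
| $x_t,\ h_t,\ y_t$ | device load, hidden load and meter reading in slot $t$ |
| $X_t,\ H_t,\ Y_t$ | their sums over the first $t$ slots |
| $\sigma_t=Y_t-X_t-H_t$ | surplus energy bought |
| $\mu,\ q$ | distribution of $h_t$, and its span |
| $\Delta$ | largest consumption of a device in one slot |

**Fig. 1.** Notation.

## 3 Privacy-Aware Smart Metering with a Hidden Load

### 3.1 Notation

As in [3], each of finitely many devices consumes a fixed positive amount in every slot in which it is active. The total in slot $t$ is $x_t$. We identify a stream with its loads where no confusion arises.

The hidden loads $h_t\ge0$ are independent, with a public distribution $\mu$ of bounded support. For non-constant $\mu$, the *span* $q$ is the largest number such that $\mu$ is concentrated on a translate of $q\mathbb Z$. If there is no such positive number, we put $q=0$.

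A *controller* chooses $y_t$ from the stream and the hidden loads up to slot $t$, using private coins. The adversary sees all readings. Probabilities in Definition 1 are over the coins and the hidden load.

### 3.2 Modeling Capacity Restrictions

**Definition 2 (Waste-free Controller).** *A controller is waste-free with capacity $c$ for $T$ slots if it has an initial level $bl(0)$, possibly random and secret, such that on every stream, almost surely, all readings are nonnegative and*
$$0\le bl(0)+\sigma_t\le c\qquad(0\le t\le T).$$
*We write $c(T)$ for the infimum of $c$ over all such controllers that are $(\epsilon,\delta)$-differentially private.*

## 4 Battery Recharging Without Waste

### 4.1 Concealing One Quantum

**Definition 3 (Splitting).** *A $(p,a)$-splitting of $\mu$ is a pair of random variables $U_0,U_1$ with $a/2\le U_1-U_0\le a$, whose distributions satisfy $\mu\ge p(\mu_0+\mu_1)$. Here $p,a>0$. It is exact if $U_1-U_0=a$.*

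**Lemma 1.** *Let $\mu$ be non-constant. If $q>0$, some convolution power of $\mu$ has an exact splitting with $a=q$. If $q=0$, convolution powers of $\mu$ have splittings with arbitrarily small $a$.*

Given a splitting, the controller can privately label each $h_t$ with $0$, $1$ or $\bot$. It does so in such a way that the labels have probabilities $p,p,1-2p$, and a value labeled $k\in\{0,1\}$ has distribution $\mu_k$.

A *carrier* is a set of $n$ slots on which the controller replaces $h_t$ by $\tilde h_t$, following one of three commands.

- **Idle:** change nothing.
- **Raise:** choose $k$ uniformly from $\{1,\dots,\lceil pn/2\rceil\}$. Regard the $k$-th value labeled $0$ as $U_0$, and replace it by a sample of $U_1$ given $U_0$. If no such value arrives, add $a$ in the last slot.
- **Lower:** do the same with the labels exchanged, subtracting $a$ in the last slot if necessary.

These operations are causal. Raising or lowering changes the sum by an amount between $a/2$ and $a$.

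**Lemma 2.** *Under each command, the output of a carrier satisfies $d_H^2(\tilde h,\mu^{\otimes n})\le12/(pn)$.*

### 4.2 The Cascade

Let $\ell$ and $m$ be the powers of two fixed in Appendix A.1. Divide time into blocks of $\ell$ slots. In each block, a tree counter with clipped noise computes
$$V_t=(\text{device load in the current block up to }t)+Z_t,\qquad |Z_t|\le c_0 .$$
The sequence $V$ is $(\epsilon,\delta/2)$-differentially private. If we buy according to $V$, each block leaves its final noise in the battery. The cascade removes these leftovers.

Put $\ell_1=\ell$ and $\log\ell_{j+1}=\lfloor\frac32\log\ell_j\rfloor$.

**Definition 4 (Cascade).** *There are accounts $j=1,2,\dots$, with initial balance zero. Account $j$ owns the slots $t\equiv2^{j-1}\pmod{2^j}$ and works in periods of $\ell_j$ slots. In each period, its slots are divided into $m$ successive carriers of equal size.*

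1. *At the start of a carrier, the account raises if its balance is negative, lowers if it is at least $a$, and idles otherwise. Each change $\tilde h_t-h_t$ is added to its balance.*
2. *At every multiple of $\ell_{j+1}$, account $j$ is emptied and its balance is deposited in account $j+1$. At the end $t$ of every block, $Z_t$ is deposited in account 1. All withdrawals due at one time precede all deposits.*
3. *Let $\tilde Y_t$ be the sum of $V_t$, the final values of $V$ in earlier blocks, and $\tilde h_1+\dots+\tilde h_t$. The total purchase is $Y_t=\max(0,\tilde Y_1,\dots,\tilde Y_t)$.*

### 4.3 Obtaining an Overall Privacy Guarantee

One activation disturbs account $j$ only until that account is next emptied. This takes at most $\sqrt{\ell_j}$ periods, and each costs roughly $1/\ell_j$ in squared Hellinger distance. The total is summable although the periods grow doubly exponentially.

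**Theorem 1.** *Let $\mu$ have a $(p,a)$-splitting, and let $0<\epsilon\le1$, $0<\delta<1$. On infinite nonnegative load streams, the cascade is $(\epsilon,\delta)$-differentially private with respect to changes of at most $\Delta$ in one slot. Its readings are nonnegative, and for $t\ge2$,*
$$-2c_0\le\sigma_t\le2c_0+2a\,(1+\log_{3/2}\log t),\qquad c_0=O\Big(\frac\Delta\epsilon\log^2\frac{2+\Delta/a}{\epsilon\delta p}\Big).$$
*If the splitting is exact and only changes in $a\mathbb Z$ are protected, one account that is never emptied suffices. In that case $-2c_0\le\sigma_t\le2c_0+a$ for all $t$.*

## 5 The Limits of Waste-Free Recharging

**The problem.** The adversary cannot compute the battery level. For each hypothesis about the stream, it has only a posterior distribution. If two hypotheses differ by an amount outside $q\mathbb Z$, their posteriors live on different cosets. They may nevertheless share their mean and many further moments.

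**Our approach.** We encode posteriors as generating functions. Privacy forces the ratio of the two functions to change slowly. Multiplying a set of functions by a fixed ratio preserves the dimension that it spans. But if only the functions after the activation are multiplied, then under one of the hypotheses the earlier and later functions together span more. Repeating this over many time scales exhausts the capacity.

### 5.1 The Adversary's Beliefs

Scale energy so that $q=1$. Fix a device with consumption $f\notin\mathbb Z$ and consider streams $x\in\{0,f\}^T$. Write $x^i$ for $x$ with slot $i$ flipped. Put
$$\alpha=\operatorname{dist}(f,\mathbb Z),\quad S=\lceil1/\alpha\rceil,\quad J=\lfloor\tfrac1{10}\log\log T\rfloor,\quad c=\tfrac1{400}\log\log T,\quad C=2c+1,\quad K=e^{J^2}.$$
Throughout this section, $T$ is large and implied constants may depend on $\mu$ and $f$. In particular, $C\le J/15-2$, and every factor $J^{O(J)}$ is at most $K$.

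Fix a controller with $|\sigma_t|\le c$ for all $t\le T$. The adversary uses only the *history* $o=(o_t)$, where $o_t=\lfloor Y_t\rfloor$. There are finitely many histories. Put $b_t=o_t-X_t-H_t+c+1\in[0,C]$.

A *law* is a finite sum $\sum_bp_bz^b$ with nonnegative coefficients summing to 1, whose real exponents lie in one coset of $\mathbb Z$. We write $\|\cdot\|$ for the Euclidean norm of the coefficients. All Taylor expansions are at $z=1$. The *belief* under $x$ is the law
$$M_t(z)=\mathbb E_x[z^{b_t}\mid o_1,\dots,o_t],$$
with $M_t=1$ on impossible histories.

Let $M'_t$ be the belief under $x'=x^i$. On a history possible under both streams, $M'_t=M_t$ for $t<i$. For $t\ge i$, their cosets differ by the fixed amount $\pm f$. Let $r_{k,t}$ be the $k$-th Taylor coefficient of $R_t=M'_t/M_t$.

**Lemma 3.** *There is a set $\Gamma$ of histories with $\sum_{o\notin\Gamma}\min(\Pr_x[o],\Pr_{x'}[o])\le e^{-J/2}$ such that, for $1\le k\le J$ and $1\le n\le T-i$,*
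$$\frac1n\sum_{t=i+1}^{i+n}\mathbb E_x\big[\,|r_{k,t}-r_{k,t-1}|\,\mathbf 1_\Gamma\big]\le K^3n^{-2^{-k-1}} .$$

### 5.2 Measuring the Dimension of Beliefs

Let $\mathcal M$ be a list of laws and $\phi\in\mathbb R$. Consider the products $z^sM$ with $M\in\mathcal M$ and $s\in[\phi,\phi+J)$ that have integer exponents. Let $G_\phi$ be the matrix with their coefficient vectors as columns.

**Definition 5 (Weight).** *The weight of $\mathcal M$ at precision $u$ is*
$$W_u(\mathcal M)=\int_0^1w_u(G_\phi)\,d\phi,\qquad w_u(G)=\frac1{2u}\ln\det(I+e^{2u}G^{\mathsf T}G).$$

The integrand has period 1. The function $w_u$ is a smoothed rank that disregards singular values below $e^{-u}$. We write $\cup$ for concatenation of lists. The symbols $\gtrsim,\lesssim,\approx$ allow an additive error $O(J^{-7})$.

**Lemma 4.** *Let $u\ge J^{10}$. Let all lists below be nonempty, with $2^{O(J)}$ members and exponents in $[-1,3C+1]$, and let $\mathcal M$ have exponents in $[0,C]$.*

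*(a) $W_u(\mathcal A\cup\mathcal B)+W_u(\mathcal A\cup\mathcal C)\ge W_u(\mathcal A)+W_u(\mathcal B\cup\mathcal C)$.*

*(b) $W_{u'}\gtrsim W_u$ for $u'\ge u$. Moreover, $W_u$ changes by $O(J^{-7})$ if all members are multiplied by one law, or if each is replaced by a law on the same coset at distance at most $e^{-u}$.*

*(c) $J\lesssim W_u(\mathcal M)\lesssim J+C+1$. For $|\gamma|\le1/2$,*
$$|\gamma|\lesssim W_u(\mathcal M\cup z^\gamma\mathcal M)-W_u(\mathcal M)\lesssim0.55 .$$

*(d) Let $P,Q$ be laws on the same coset with $\|P-Q\|\ge e^{-u}$, and let $1\le g\le J$. If the Taylor coefficients of $P-Q$ of order below $g$ have modulus at most $e^{-11u}$, then*
$$W_{10u}(P\mathcal M\cup Q\mathcal M)\gtrsim W_u(\mathcal M)+0.9\,g .$$

The Taylor condition in (d) always holds for $g=1$, since $P(1)=Q(1)=1$.

### 5.3 Certificates on a Random Tree

Put $u(k)=J^{10}10^k$, $n_0=e^{2u(2J+2)}$, $n_j=\lceil n_0^{8^j}\rceil$ for $j>0$, and $D=J^4$.

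Take a complete ordered $D$-ary tree with levels $0,\frac1S,\frac2S,\dots,J$, the leaves being at level 0. Write $j^-=j-\frac1S$. For each level $j>0$ and each $e\in\{1,\dots,D\}$, choose independently a uniform integer *offset* in $[2en_j,(2e+1)n_j)$. Attach it to all edges from level-$j$ nodes to their $e$-th children.

We identify a leaf with the slot given by the sum of the offsets on its path. Since $3Dn_{j^-}\le n_j$, the offsets of levels up to $j$ sum to at most $3Dn_j$, and the leaves are ordered by time. Also $6Dn_J\le T$, because $\ln n_J=O(J^{10}800^J)$.

Let $\operatorname{lev}(s,t)$ be the level of the lowest common ancestor of two leaves. For a leaf $i$ and the pair $x,x^i$, put
$$E_{s,t}=M'_sM_t-M_sM'_t=M_sM_t(R_s-R_t).$$
Call $i$ *calm* on a history if the following holds. Whenever $k\ge1$ is an integer and $s,t$ are leaves after $i$ with $\operatorname{lev}(s,t)\le\operatorname{lev}(i,s)-k$, the Taylor coefficients of $E_{s,t}$ up to order $k$ have modulus at most $e^{-11u(2J)}$. This condition is symmetric in the two streams.

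**Lemma 5.** *Fix $x$ and a leaf $i$. On average over the offsets, the histories on which $i$ is not calm have mass at most $2/J$ under $\min(\Pr_x,\Pr_{x^i})$.*

Given a stream and a history, write $W_u(A)$ for the weight of the beliefs at a set $A$ of leaves. For an integer $m$, an *$m$-piece* of $A$ is a nonempty intersection of $A$ with the leaves below a level-$m$ node.

**Definition 6 (Certificate).** *A set $A$ has grade $k\in[0,\infty)$ at level $j$ if*
$$W_{u(k)}(A)\ge J+k/15-(1+Sj)J^{-3}.$$
*A $j$-certificate is a nonempty set of at most $2^{Sj}$ leaves below one level-$j$ node such that, at level $j$, the set has some grade $\ge j$ and each of its $m$-pieces with $m<j$ has some grade $\ge m$. A level-$j$ node is rich if there is a $j$-certificate below it, and poor otherwise.*

By Lemma 4(c), every leaf is rich and the root is poor.

**Lemma 6.** *Let $x,x'$ differ at a leaf $i$ below a level-$j$ node $v$. Fix a history possible under both streams on which $i$ is calm. Suppose that, under $x$, the node $v$ is poor, but has a rich child before and a rich child after the child containing $i$. Then, under $x'$, these two children together contain a $j$-certificate.*

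### 5.4 The Capacity Law

Most leaves lie between rich children of a poor node. Lemma 6 shows that a leaf rarely has this property when the beliefs are computed with its entry flipped. This distinguishes the true stream from its neighbor.

**Theorem 2.** *Let $\mu$ have bounded support and span $q>0$, and let $f\notin q\mathbb Z$. Suppose that a controller satisfies $|\sigma_t|\le\frac q{400}\log\log T$ for all $t\le T$ and $x\in\{0,f\}^T$. If $T$ is large, there is a random slot $i$ such that, for an independent uniform $x$, the expected overlap of the readings under $x$ and $x^i$ is $O(1/\log\log T)$. The threshold for $T$ and the implied constant depend only on $\mu$ and $f$.*

We can now state the main theorem.

**Theorem 3.** *Fix the devices, a non-constant distribution $\mu$ of bounded support with span $q$, and parameters $\epsilon>0$, $0<\delta<1$.*

1. *If $q>0$ and some device has consumption outside $q\mathbb Z$, then for all sufficiently large $T$,*
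$$\frac q{400}\log\log T\ \le\ c(T)\ \le\ 4q\log\log T .$$
2. *If $q>0$ and all device consumptions lie in $q\mathbb Z$, a finite capacity suffices on infinite streams.*
3. *If $q=0$, then $c(T)=o(\log\log T)$.*

## 6 Evaluation and Concrete Use Cases

### 6.1 Evaluation

Suppose now that the controller may invisibly discard energy from the battery, as in [3]. Its *waste rate* is $\limsup_t\frac1t\sup_x\mathbb E_x[\text{energy discarded up to }t]$.

**Corollary 1.** *In case 1 of Theorem 3, and for all sufficiently small $w>0$, the optimal capacity for privacy on infinite streams with waste rate at most $w$ lies between $\frac q{500}\log\log\frac1w$ and $4q\log\log\frac1w$.*

The least possible waste is thus doubly exponentially small in the capacity.

Case 3 of Theorem 3 cannot be improved without further assumptions.

**Corollary 2.** *Fix $\epsilon,\delta$ as in Theorem 3, a device of consumption $\sqrt2$, and a function $\psi(T)=o(\log\log T)$. There is an irrational $\xi$ such that, for $\mu$ uniform on $\{0,1,\xi,1+\xi\}$, we have $c(T)\ge\psi(T)$ for infinitely many $T$.*

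### 6.2 A Concrete Use Case: Hiding a TV

Let the hidden load be one appliance that uses 28 Wh in each slot independently with probability $1/2$. To protect a TV that uses 11 Wh per slot, the optimal capacity is eventually between $0.07\log\log T$ and $112\log\log T$ Wh. The same bounds eventually hold for a TV that uses only 3 Wh. In contrast, a device that uses 56 Wh can be protected forever by a fixed battery, although it is much larger.

## 7 Discussion

**Adversary model.** The adversary may know the controller, the distribution $\mu$, and all activations but one. It has no further information about the hidden load. We do not treat dependent hidden loads or controllers that foresee the future.

**Privacy guarantees.** As in [3], we protect one activation, here against observation of the entire stream. Theorem 3 keeps $\epsilon$ and $\delta$ fixed. Its lower bound holds however weak these fixed parameters are.

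**Practical feasibility.** The results are asymptotic. Our first period $\ell$ is far too long for a household, and the lower bound takes effect only at very large $T$. The theorems identify the order of growth and should not be read as battery specifications.

## 8 Conclusions

An i.i.d. hidden load can replace discarded energy in privacy-aware recharging, at a capacity of $O(\log\log T)$. When the load lies on a lattice that misses some device's consumption, a deep noise cascade is optimal up to an absolute factor. The exact leading constant remains open, as does the growth of $c(T)$ for individual non-lattice loads.

## References

1. G. Ács, C. Castelluccia, and W. Lecat. Protecting against physical resource monitoring. In *WPES*, 2011.
2. M. Aizenman, F. Germinet, A. Klein, and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields*, 2009.
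3. M. Backes and S. Meiser. Differentially private smart metering with battery recharging. In *Data Privacy Management*, 2013.
4. K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
5. B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*, 2013.
6. R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy. In *FOCS*, 2013.
7. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.
8. E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*, Section 1.6. Cambridge University Press, 2006.
9. T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. In *ICALP*, 2010.
10. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In *COLT*, 2024.
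11. C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.
12. G. Giaconi, D. Gündüz, and H. V. Poor. Smart meter privacy with renewable energy and an energy storage device. arXiv:1703.08390, 2017.
13. C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
14. F. Laforet, E. Buchmann, and K. Böhm. Towards provable privacy guarantees using rechargeable energy-storage devices. In *e-Energy*, 2016.
15. S. Li, A. Khisti, and A. Mahajan. Information-theoretic privacy for smart metering systems with a rechargeable battery. arXiv:1510.07170, 2015.
16. R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr. Covert communications on Poisson packet channels. In *Allerton*, 2015.
17. O. Tan, D. Gündüz, and H. V. Poor. Increasing smart meter privacy through energy harvesting and storage devices. arXiv:1305.0735, 2013.

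## A Postponed Details

### A.1 Parameters of the Cascade

For a power of two $\ell$, put $L=1+\log\ell$ and $\lambda=L\Delta/\epsilon$. The tree counter [9, 11] adds independent $\mathrm{Lap}(\lambda)$ noise to each dyadic interval sum in a block. It is $(\epsilon,0)$-private, and the error of each prefix sum consists of at most $L$ noise terms. Put
$$c_0=2\lambda\big(L+\ln(16\ell/\delta)\big).$$
Since $\mathbb E\,e^{\mathrm{Lap}(\lambda)/(2\lambda)}=4/3$, each error exceeds $c_0$ in modulus with probability at most $\delta/(8\ell)$. Clipping the errors to $[-c_0,c_0]$ thus changes the distribution of a block by at most $\delta/8$. Blocks are independent and neighbors differ in one block, so $V$ is $(\epsilon,\delta/2)$-private for $\epsilon\le1$.

Let $m$ be the least power of two with $m\ge2+2(c_0+\Delta)/a$. Choose the least power of two $\ell$ with
$$\ell\ge(60m/\delta)^4/p^2 .\tag{1}$$
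As $m$ grows only like $\log^2\ell$, such an $\ell$ exists, and $\log\ell=O(\log\frac{2+\Delta/a}{\epsilon\delta p})$. Moreover $\ell_j\ge64^{j-1}\ell$, so the carrier sizes $\ell_j/(2^jm)$ are positive integers.

### A.2 Polynomials and Matrices

The Mahler measure $\mathfrak m$ is multiplicative. It satisfies $|F(0)|\le\mathfrak m(F)\le\|F\|$ and $\|F\|_1\le2^{\deg F}\mathfrak m(F)$ [8]. Hence polynomials of degree $O(J)$ satisfy
$$2^{-O(J)}\|F\|\|F'\|\le\|FF'\|\le2^{O(J)}\|F\|\|F'\| .\tag{2}$$
Multiplication by a law never increases the norm. Changing between the bases $z^k$ and $(z-1)^k$ distorts norms by $2^{O(J)}$.

A law with exponents of size $O(J)$ is within $1/3$ of 1 on a disc of radius $\Omega(1/J)$ about $z=1$. By Cauchy's estimate, products and quotients of boundedly many such laws have Taylor coefficients of size $J^{O(J)}$ up to order $J$.

For a matrix $G$ with singular values $s_k(G)$, let $\rho_G(v)$ count those exceeding $e^{-v}$. Suppose that $G$ has rank $O(J)$ and norm at most $K$, and that $u\ge J^{10}$. Comparing term by term gives
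$$w_u(G)=\sum_k\frac{\ln(1+e^{2u}s_k^2)}{2u}\approx\frac1u\int_0^u\rho_G(v)\,dv .\tag{3}$$
For two such matrices,
$$s_k(G')\ge s_k(G)/K-Ke^{-u}\ \text{ for all }k\quad\Longrightarrow\quad w_u(G')\gtrsim w_u(G).\tag{4}$$
Indeed, the hypothesis gives $\rho_{G'}(v+2\ln K)\ge\rho_G(v)$ for $v\le u-3\ln K$.

## B Postponed Proofs

*Proof (of Lemma 1).* The differences of support points of $\mu$ generate a group. It equals $q\mathbb Z$ if $q>0$ and is dense otherwise. Each of its elements is a difference of two support points of some convolution power.

If $q>0$, this gives two atoms at distance $q$. Otherwise it gives support points at an arbitrarily small distance $\eta>0$. Let $U_0,U_1$ have the conditional distributions on their neighborhoods of radius $\eta/6$, and take $a=4\eta/3$. In both cases $p$ is the smaller of the two masses. ∎

*Proof (of Lemma 2).* By symmetry, consider raising. Put $r=\lceil pn/2\rceil$, and first apply the replacement to an infinite sequence. Given the output labels, the output values are independent with the corresponding distributions.

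An output label sequence has one preimage for each label 1 that precedes its $r$-th label 0. Call their number $N$. The likelihood ratio against the unchanged sequence is $N/r$. For that sequence, $N$ is negative binomial with mean $r$ and variance $2r$. Thus
$$d_H^2\le\tfrac12\mathbb E(N/r-1)^2=1/r\le2/(pn).$$

The carrier agrees with the first $n$ terms of this experiment unless fewer than $r$ labels 0 arrive. By Chebyshev's inequality, this has probability at most $4/(pn)$. The triangle inequality gives $d_H^2\le(\sqrt2+2)^2/(pn)\le12/(pn)$. ∎

*Proof (of Theorem 1).* **Capacity.** Each active carrier moves a balance by at least $a/2$ towards $[0,a)$ and cannot jump over this interval. By the choice of $m$, every account ends every period in $[0,a)$. This remains true if deposits in account 1 are as large as $c_0+\Delta$ in modulus.

In an actual run, account 1 stays in $[-c_0,c_0+a)$ and the others stay in $[0,2a)$. Account $j$ is zero before time $\ell_j$, and $\log\ell_j\ge(3/2)^{j-1}$. The quantity $\tilde Y_t-X_t-H_t$ is the sum of all balances and the noise not yet deposited, so it obeys the stated bounds. Since $X_t+H_t$ is nondecreasing, the running maximum $Y_t$ obeys them too.

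**Privacy.** Fix neighbors $x,x'$ and a value of $V$ possible under $x$. Run the accounts for both streams. In each run, deposit the final value of $V$ in a block minus that stream's block total. The deposits in account 1 then differ at only one time.

Call the time between successive emptyings of an account an *epoch*. Suppose inductively that the runs are coupled so that the deposits in account $j$ differ at only one, predetermined time. The hidden loads and coins of this account are independent of its deposits, and each epoch starts empty. We can therefore couple all its epochs but one identically.

The exceptional epoch contains $k\le m\sqrt{\ell_j}$ carriers. Conditionally on earlier outputs, the output of each is a mixture of the distributions in Lemma 2. Affinity is concave, so its affinity with the unchanged load is at least $1-\eta$, where $\eta=12\cdot2^jm/(p\ell_j)$. The whole epoch thus has affinity at least $1-k\eta$ with the unchanged load. Hence the outputs of the two runs can be coupled to agree except with probability
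$$2\sqrt{2k\eta}\le10\,m\,2^{j/2}p^{-1/2}\ell_j^{-1/4}.$$
Only the transfer at the end of this epoch can differ, which continues the induction.

By (1) and $\ell_j\ge64^{j-1}\ell$, these probabilities sum to at most $\delta/2$. So, given $V$, the two distributions of $\tilde h$ are within distance $\delta/2$. As $V$ is $(\epsilon,\delta/2)$-private, the pair $(V,\tilde h)$ is $(\epsilon,\delta)$-private. The readings are a function of this pair.

In the last case of the theorem, the two balances of account 1 are always congruent modulo $a$. They therefore coincide at the end of every period. Only one period is exceptional, and the same estimate applies. ∎

*Proof (of Lemma 3).* Consider a past $o_{<t}$ possible under both streams. Let $\eta_t$ be the statistical distance and $a_t$ the affinity of the two conditional distributions of $o_t$. Then $a_t\le e^{-\eta_t^2/2}$.

Let $\Gamma$ consist of the histories possible under both streams with $\sum_t\eta_t^2\le J$. Summing over one coordinate at a time gives the standard bound
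$$\sum_o\frac{\sqrt{\Pr_x[o]\Pr_{x'}[o]}}{\prod_ta_t}\le1,$$
where the sum is over histories possible under both. This proves the first claim.

Let $\Gamma_t$ be the event that $o_{<t}$ is possible under both streams and $\sum_{s\le t}\eta_s^2\le J$. These events decrease, contain $\Gamma$, and depend only on $o_{<t}$.

For $t>i$, the quantity $\zeta_t=o_t-o_{t-1}-x_t$ is the same under both streams. It satisfies $b_t-\zeta_t=b_{t-1}-h_t$, so $|\zeta_t|=O(J)$. Put
$$L_t=\frac{z^{-\zeta_t}M_t}{M_{t-1}\,\mathbb E z^{-h_t}} .$$
Because $h_t$ is independent of the past, on $\Gamma_t$ we have
$$\mathbb E_x[L_t\mid o_{<t}]=1,\qquad\mathbb E_{x'}[L_tR_t\mid o_{<t}]=R_{t-1}.$$
The Taylor coefficients of $L_t$, $R_t$ and $L_tR_t$ up to order $J$ are bounded by $K$. Hence those of $\mathbb E_x[L_t(R_t-R_{t-1})\mid o_{<t}]$ are bounded by $2K\eta_t$.

Write $\partial_{k,t}=r_{k,t}-r_{k,t-1}$. Since $L_t(1)=1$ and $\partial_{0,t}=0$,
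$$\big|\mathbb E_x[\partial_{k,t}\mid o_{<t}]\big|\le2K\eta_t+K\sum_{1\le l<k}\mathbb E_x\big[|\partial_{l,t}|\bigm|o_{<t}\big].$$
Let $v_k=\frac1n\sum_{t=i+1}^{i+n}\mathbb E_x[|\partial_{k,t}|\mathbf 1_{\Gamma_t}]$. Multiply the identity
$$\partial_{k,t}^2=r_{k,t}^2-r_{k,t-1}^2-2r_{k,t-1}\partial_{k,t}$$
by $\mathbf 1_{\Gamma_t}$ and sum over $t$. The first two terms telescope, and $\sum_t\eta_t\mathbf 1_{\Gamma_t}\le\sqrt{nJ}$. With Cauchy–Schwarz we obtain
$$v_k^2\le\frac{K^2}n+4K^2\sqrt{J/n}+2K^2\sum_{l<k}v_l .$$
By induction on $k$, this is at most $K^2(5\sqrt J+2JK^3)\,n^{-2^{-k}}\le K^6n^{-2^{-k}}$. ∎

*Proof (of Lemma 4).* (a) By the Hadamard–Fischer inequality, the logarithm of a principal minor of a positive definite matrix is a submodular function of its index set. So $w_u$ is submodular in the columns. It is also monotone under adding columns. Integrate over $\phi$.

(b) The first claim follows from (3), as $\rho_G$ is nondecreasing. A law has the form $z^\gamma P_0$ with $P_0$ a polynomial. Multiplication by it replaces $G_\phi$ by $P_0G_{\phi+\gamma}$, so (2) and (4) apply. The claim on perturbations follows from (4).

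(c) The matrix $G_\phi$ has at most $J+C+1$ nonzero rows, which gives the upper bound on $W_u(\mathcal M)$.

Define $F(L)$ like $W_u(\mathcal M)$, but with shifts in $[\phi,\phi+L)$. Submodularity and periodicity give $2F(L+s)\ge F(L)+F(L+2s)$. As $F$ is nondecreasing and $F(0)=0$, it is concave.

Take $n$ consecutive shifts of one $M\in\mathcal M$, normalized to be a polynomial. Each is at distance at least $2^{-C}$ from the span of the later ones, because
$$\|M\cdot(1+zF')\|\ge\mathfrak m(M)\ge2^{-C}$$
for every polynomial $F'$. Their Gram determinant is thus at least $4^{-Cn}$. Hence $F(L)\ge L(1-C/u)$ for all $L$, and in particular $W_u(\mathcal M)\gtrsim J$.

By concavity, all slopes of $F$ are at least $1-C/u$, and those beyond $J$ are at most $F(J)/J\le1.1$. Finally, $W_u(\mathcal M\cup z^\gamma\mathcal M)\approx F(J+|\gamma|)$, since duplicated columns are negligible by (4).

(d) After multiplication by a monomial, $P$ and $Q$ are polynomials of degree $O(J)$. This changes the Taylor bounds by a factor $J^{O(J)}$. Fix $\phi$ and shift the rows of $G=G_\phi$ so that its columns are polynomials of degree $O(J)$.

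Obtain $E$ from $Q-P$ by removing its Taylor terms of order below $g$. Then $(z-1)^g$ divides $E$, and $\|Q-P-E\|\le e^{-10u}$, so that $\|E\|\ge e^{-u}/2$. In the basis $(z-1)^k$,
$$[\,PG,\ EG\,]=\begin{pmatrix}B_1&0\\B_2&B_3\end{pmatrix},$$
where $B_1$ has $g$ rows and $\|B_2\|\le J^{O(J)}$.

The columns of $G$ include $z^kM$, $0\le k<J$, for some polynomial law $M$. The first $g$ Taylor coefficients of $(z-1)^kPM$, $k<g$, form a triangular matrix whose inverse consists of Taylor coefficients of $1/(PM)$. Hence $B_1$ has $g$ singular values of size at least $J^{-O(J)}$. By (2), for each $v\ge0$, the block $B_3$ has $\rho_G(v)$ singular values of size at least $e^{-u-v}J^{-O(J)}$.

Compress $B_1$ and $B_3$ to these singular subspaces. The resulting square block matrix has an inverse with blocks $\bar B_1^{-1}$, $\bar B_3^{-1}$ and $-\bar B_3^{-1}\bar B_2\bar B_1^{-1}$, whose norms are at most $e^{u+v}J^{O(J)}$. Therefore $G^*=[PG,(P+E)G]$ satisfies
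$$\rho_{G^*}(v+u+\ln K)\ge\rho_G(v)+g .$$
Its first block alone gives $\rho_{G^*}(v+\ln K)\ge\rho_G(v)$. Together,
$$\int_{\ln K}^{10u+\ln K}\rho_{G^*}\ \ge\ \int_0^u\rho_G+\int_0^{9u}(\rho_G+g)\ \ge\ 10\int_0^u\rho_G+9ug .$$
By (3), $w_{10u}(G^*)\gtrsim w_u(G)+0.9g$. By (4), we may replace $G^*$ with $[PG,QG]$. Integrate over $\phi$. ∎

*Proof (of Lemma 5).* Fix leaves $s<t$ after $i$ and an integer $k\ge1$ with $j'=\operatorname{lev}(s,t)\le j-k$, where $j=\operatorname{lev}(i,s)$.

Condition on all offsets except the level-$j$ offset shared by $s$ and $t$. This fixes the slot $i$ and the difference $t-s\le3Dn_{j'}$. The slot $s$ remains uniform on $n_j$ consecutive values, and both $s$ and $t$ lie in $(i,i+3Dn_j]$. A given slot lies in $(s,t]$ with probability at most $3Dn_{j'}/n_j$. So Lemma 3 gives
$$\mathbb E\big[|r_{k,s}-r_{k,t}|\mathbf 1_\Gamma\big]\le9D^2K^3\,n_{j'}\,n_j^{-2^{-k-1}}\le18D^2K^3/n_0,$$
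where we used $8^j2^{-k-1}\ge2\cdot8^{j-k}$.

There are $J^{O(J)}$ triples $(s,t,k)$. By Markov's inequality, the probability that $\Gamma$ holds and one of these differences exceeds $n_0^{-1/2}=e^{-100u(2J)}$ is at most $1/J$. If none does, then $i$ is calm, because $E_{s,t}=M_sM_t(R_s-R_t)$. The complement of $\Gamma$ contributes at most $e^{-J/2}$. ∎

*Proof (of Lemma 6).* Primes refer to $x'$. Let $A$ and $A^*$ be $j^-$-certificates under $x$ in the earlier and the later child. The grades that witness this, for the sets and for their pieces, are all below $j$. Otherwise that set or piece would be a $j$-certificate, whereas $v$ is poor. Passing from level $j^-$ to level $j$ relaxes the grade condition by $J^{-3}$, which absorbs all errors $O(J^{-7})$ below.

Call a subset of $A$ or of $A^*$ *$u$-rigid* if $\|E_{s,t}\|\le e^{-u}$ for all $s,t$ in it. The set $A$ is $u$-rigid for every $u$, since the beliefs agree before $i$. For a $u$-rigid set $B$ and fixed $s\in B$, the laws $M_sM'_t$ and $M'_sM_t$ are within $e^{-u}$ for all $t\in B$. By Lemma 4(b),
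$$W'_{\bar u}(B)\approx W_{\bar u}(B)\qquad(J^{10}\le\bar u\le u).\tag{5}$$

Now let $A_1,A_2$ be disjoint $u$-rigid sets, with belief lists $\mathcal M_1,\mathcal M_2$ under $x$. Choose $s\in A_1$ and $t\in A_2$, and put $P=M'_sM_t$ and $Q=M_sM'_t$. Multiplying the primed beliefs on $A_1\cup A_2$ by $M_sM_t$ gives $P\mathcal M_1\cup Q\mathcal M_2$, up to errors $e^{-u}$. Multiplying the unprimed beliefs by $P$ gives $P\mathcal M_1\cup P\mathcal M_2$. By Lemma 4(a,b),
$$W_u(A_1\cup A_2)+W'_u(A_1\cup A_2)\gtrsim W_u(A_1)+W_u(P\mathcal M_2\cup Q\mathcal M_2).\tag{6}$$

It suffices to find a $j$-certificate in $A\cup A^*$ under either stream, since there is none under $x$. Put $m_0=\lceil j^-\rceil$.

**Case 1: for some integer $d\ge0$, an $(m_0-d)$-piece of $A^*$ is not $u(j+d+1)$-rigid.** Choose $d$ maximal. Singletons are rigid, so $d<m_0$. Take $s,t$ in this piece with $\|E_{s,t}\|>e^{-u(j+d+1)}$, and let $A_1,A_2$ be their $(m_0-d-1)$-pieces. These are $u(j+d+2)$-rigid, hence distinct. Each has a grade in $[j-d-2,\,j)$.

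Put $g=\max(1,d)$. We have $P-Q=E_{s,t}$ and $\operatorname{lev}(s,t)\le j-(d-1)$. As $i$ is calm, Lemma 4(d) applies with this $g$ and $u=u(j+d+1)$. By (6), under one of the streams the weight of $A_1\cup A_2$ at precision $u(j+d+2)$ is
$$\gtrsim J+\frac{j-d-2}{15}+0.45\,g\ \ge\ J+\frac{j+d+2}{15}.$$
So the union has grade $j+d+2$ under that stream. For $m\ge m_0-d$, it is its own $m$-piece. Its smaller pieces are pieces of $A^*$, and they keep their grades under both streams by (5). It is therefore a $j$-certificate.

**Case 2: there is no such $d$.** Then $A^*$ is $u(j+1)$-rigid. Take $A_1=A$ and $A_2=A^*$. Since the cosets of the beliefs differ by $\pm f$ after $i$, there is $\gamma$ with $|\gamma|=\alpha$ such that $z^\gamma P$ and $Q$ lie on the same coset.

Suppose that $\|z^\gamma P-Q\|\le e^{-u(j)}$. Lemma 4(b,c) gives
$$W_{u(j)}(P\mathcal M_2\cup Q\mathcal M_2)\gtrsim W_{u(j)}(\mathcal M_2)+\alpha .$$
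As $\alpha/2\ge1/(15S)$, inequality (6) gives $A\cup A^*$ grade $j$ under one of the streams.

Otherwise put $u=u(j+1)$. Lemma 4(a), followed by (b), (c) and (d) with $g=1$, gives
$$\begin{aligned}W_u(P\mathcal M_2\cup Q\mathcal M_2)&\ge W_u(z^\gamma P\mathcal M_2\cup Q\mathcal M_2)-\big[W_u(P\mathcal M_2\cup z^\gamma P\mathcal M_2)-W_u(P\mathcal M_2)\big]\\&\gtrsim W_{u(j)}(\mathcal M_2)+0.9-0.55 .\end{aligned}$$
As $0.35/2\ge2/15$, inequality (6) gives $A\cup A^*$ grade $j+1$ under one of the streams.

In both situations the union has at most $2^{Sj}$ leaves. Its $m$-pieces with $m<j$ are pieces of $A$ or of $A^*$, and they keep their grades by (5). It is therefore a $j$-certificate. ∎

*Proof (of Theorem 2).* Choose the offsets at random, and let $i$ be a uniform leaf. Given a stream and a history, call a leaf *exposed* if it has a poor ancestor $v$ with the following property: the child of $v$ containing the leaf has a rich sibling before it, and another among the next $J^2$ siblings.

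**Most leaves are exposed.** Every leaf lies in a rich child of a poor node, because leaves are rich and the root is poor. At any node, only one rich child has no earlier rich sibling. At most $D/J^2+1$ rich children have no rich sibling among the next $J^2$. Summing over the $SJ$ levels, the fraction of leaves that are not exposed is at most $2S/J$.

**Few leaves are exposed after being flipped.** Fix $x$, the offsets and a history. Consider the leaves $i$ such that the history is possible under both $x$ and $x^i$, the leaf $i$ is calm, and $i$ is exposed under $x^i$. Let $v$, of level $j$, witness exposure, and let $i$ lie in its $e$-th child.

Let $\tau(v)$ be the least index such that the first $\tau(v)$ children of $v$ contain a $j$-certificate under $x$. It does not depend on $i$. The beliefs agree before $i$ and $v$ is poor under $x^i$, so $\tau(v)\ge e$. Lemma 6, with the roles of the streams exchanged, gives $\tau(v)\le e+J^2$. Each node thus admits at most $J^2+1$ values of $e$. These leaves again form a fraction of at most $2S/J$.

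**The overlap.** Split $\sum_o\min(\Pr_x[o],\Pr_{x^i}[o])$ into three parts, and average over $x$, the offsets and $i$.

- Histories on which $i$ is not exposed under $x^i$ contribute at most $2S/J$. Here we bound the minimum by $\Pr_{x^i}$ and use that $x^i$ is uniform and independent of $i$ and the offsets.
- Histories on which $i$ is not calm contribute at most $2/J$, by Lemma 5.
- The remaining histories contribute at most $2S/J$, by the second count and the bound $\Pr_x$.

The expected overlap of the histories is at most $(4S+2)/J$. The overlap of the full readings is no larger. ∎

*Proof (of Theorem 3).* A waste-free controller of capacity $c$ has $|\sigma_t|\le c$, whatever its initial level. Privacy requires overlap at least $e^{-\epsilon}(1-\delta)$. The lower bound thus follows from Theorem 2.

For the upper bounds we may assume $\epsilon\le1$. Let Lemma 1 provide a splitting of the $\kappa$-th convolution power of $\mu$. Treat each group of $\kappa$ slots as one slot, and buy only at its end. Loads are bounded, so this needs $O(1)$ additional capacity and initial charge. Neighbors still differ by one device's consumption in one group.

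By Theorem 1,
$$c(T)\le2a\log_{3/2}\log T+O(1)\le3.42\,a\log\log T+O(1).$$
In case 1 we take $a=q$. In case 3 we may take $a$ arbitrarily small. Case 2 follows from the last part of Theorem 1. ∎

*Proof (of Corollary 1).* For the upper bound, use the controller of Theorem 3. Keep only accounts $1,\dots,j$, where $j\ge1$ is least with $\ell_{j+1}\ge q/w$, and discard what account $j$ would pass on. This wastes less than $q$ per $\ell_{j+1}$ slots. The privacy proof is unchanged. So is the capacity proof, once discarded energy is added to $X_t+H_t$.

For the lower bound, put $T=\lfloor w^{-1/2}\rfloor$ and use a uniform stream over $\{0,f\}$, where $f\notin q\mathbb Z$ is a device's consumption. Some window of $T$ slots has expected waste at most $2wT$. Simulating everything before this window with private coins gives an $(\epsilon,\delta)$-private controller for $T$ slots.

Modify it to output $y_t=x_t+h_t$ from the first slot in which its waste in the window would exceed $q$. Then $|\sigma_t|\le c+q$. By Markov's inequality, the expected overlap in Theorem 2 is still at least $e^{-\epsilon}(1-\delta)-4wT/q$. For small $w$, this forces $c+q>\frac q{400}\log\log T$. ∎

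*Proof (of Corollary 2).* For $\xi\in(1,2)$, write $c_\xi(T)$ for the optimal capacity. The hidden loads for two values $\xi,\xi'$ correspond bijectively, and their sums over $T$ slots differ by at most $T|\xi-\xi'|$. Simulating one controller by the other gives $|c_\xi(T)-c_{\xi'}(T)|\le2T|\xi-\xi'|$.

Hence, for each $n$, the set of $\xi$ with $c_\xi(T)>\psi(T)$ for some $T\ge n$ is open. A rational $\xi$ gives a positive rational span, so by Theorem 3 this set contains all rationals in $(1,2)$. By Baire's theorem, the intersection over all $n$ contains an irrational number. ∎
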